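# The Best Rate of the Breslow Estimator under Symmetric Convex Penalties in a High-dimensional Gaussian Cox Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A fitted survival model is often used to predict survival probabilities. In the model of Cox (1972), a subject with covariates $z\in\mathbb R^p$ has hazard $\lambda_0(t)\exp(z'\beta^o)$, so that

$$S(t|z)=\exp\{-\Lambda_0(t)e^{z'\beta^o}\},\qquad \Lambda_0(t)=\int_0^t\lambda_0(s)\,ds.$$

When $p$ is large, one usually estimates $\beta^o$ by penalized partial likelihood and plugs the result into the estimator $\hat\Lambda$ of Breslow (1972). We ask how accurate $\hat\Lambda$ can be made by choosing the convex penalty well.

Yu (2010) studies generalized Lasso-type convex penalties (GLCP), $\lambda_1\|\beta\|_1+\lambda_2g(\beta)$, with the elastic net as the main example. Section 5 of that paper aims at weak convergence of $n^{1/2}(\hat\Lambda-\Lambda_0)$ when $q^{5/2}\log p=o(n^{1/2})$, where $q=\|\beta^o\|_0$. The argument discards a penalty term of order at least $n^{1/2}\lambda_1$, which diverges at the tuning used there. This leaves open whether another $g$, or another tuning, could give the root-$n$ rate.

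Later work gives upper bounds or changes the estimator. Huang et al. (2013) prove oracle inequalities for the Cox Lasso, and Guilloux, Lemler and Taupin (2016) bound the error of a baseline hazard estimator built on it. Fang, Ning and Liu (2017) obtain normal limits by adding a correction to $\hat\Lambda$. Fujimori (2017) refits the selected model first.

There is reason to hope that tuning alone could suffice. In other problems, undersmoothing a Lasso makes plug-in estimators efficient (van der Laan, Benkeser and Cai, 2023). In the Cox model, replica calculations indicate that overfitting also distorts the baseline hazard (Coolen et al., 2017; see also Massa and Coolen, 2024). This distortion might cancel the one caused by shrinkage.

Lower bounds for convex penalties in linear regression are given by Bellec (2018) and Celentano and Montanari (2022). They concern coefficient or prediction error. Such bounds do not settle our question, since errors of different kinds enter $\hat\Lambda$ with opposite signs.

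We answer the question for independent standard Gaussian covariates. We assume $p\ge n^{1+\nu}$ for some $\nu>0$, a fixed nonzero $\|\beta^o\|_2$, $q\sqrt{\log p/n}=o(\|\beta^o\|_1)$, and independent censoring that begins after time zero. Call a penalty *symmetric* if it is invariant under permutations and sign changes of the coordinates. With probability tending to one,

$$\inf_{\text{symmetric convex penalties}}\ \sup_{t\le1}|\hat\Lambda(t)-\Lambda_0(t)|\ \asymp\ \|\beta^o\|_1\sqrt{\frac{\log p}{n}}.$$

The infimum is taken after seeing the data and the truth, so it covers every tuning rule and every degree of undersmoothing. In particular, no symmetric GLCP gives the root-$n$ rate, even when $q=1$.

Section 2 derives the tools from the KKT conditions. Section 3 shows that $\hat\Lambda$ can be consistent only if the coefficient estimator is. Section 4 proves the lower bound. Section 5 shows that the Lasso attains it, and that refitting one scalar restores a root-$n$ Gaussian limit when $q\log p=o(n^{1/2})$.

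## 2 KKT Conditions and Gaussian Inequalities

### 2.1 Notation and conditions

We observe i.i.d. triples $(X_i,\delta_i,Z_i)$, with $X_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. Let $N_i(t)=\delta_i1\{X_i\le t\}$ and $Y_i(t)=1\{X_i\ge t\}$. Let $\mathcal O$ be the support of $\beta^o$, and put

$$\lambda=\sqrt{\log p/n},\qquad \Delta=\lambda\|\beta^o\|_1.$$

The following conditions hold throughout.

(i) (**Design**) $Z_i\sim N(0,I_p)$ and $\|\beta^o\|_2=\gamma$.

(ii) (**Follow-up**) $\lambda_0>0$ on $[0,1]$ and $\Lambda_0(1)<\infty$. The time $C_i$ is independent of $(T_i,Z_i)$, lies in $[t_0,1]$, and equals $1$ with positive probability.

(iii) (**Dimension**) $p\ge n^{1+\nu}$ and $q\lambda=o(\|\beta^o\|_1)$.

The positive numbers $\gamma,t_0,\nu$, the function $\Lambda_0$ and the censoring law are fixed. Constants $c,C>0$ depend only on these and on any fixed function under discussion. Since $\gamma\le\|\beta^o\|_1\le\gamma\sqrt q$,

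$$\Delta\to0,\qquad q\lambda^2=o(\Delta),\qquad n^{-1/2}=o(\Delta).\tag{1}$$

Write $\mathbb P_n$ for the average over subjects, $\|v\|_n^2=\mathbb P_nv^2$, $F_n(t)=\mathbb P_nN(t)$ and $Z\theta=(Z_i'\theta)_{i\le n}$. Subvectors such as $\theta_{\mathcal O}$ are padded with zeros when needed. Put

$$\eta=Z\beta^o,\quad M=\delta-\Lambda_0(X)e^\eta,\quad \mu=EM^2,\quad s_k(t)=E[Y(t)\eta^ke^\eta].$$

The law of $\omega=(\eta,X,\delta)$ does not depend on $n$. A function $a(\omega)$ is *regular* if $|a|\le Ce^{C|\eta|}$. Let $\partial$ denote differentiation in $\eta$. The log density of $\omega$ has derivative $M-\eta/\gamma^2$. Hence, if $a$ and $\partial a$ are regular, integration by parts gives

$$E[a\eta]/\gamma^2=E[aM]+E[\partial a].\tag{2}$$

### 2.2 KKT conditions

Let $\ell$ be the negative log-partial likelihood divided by $n$. For $b\in\mathbb R^p$, write $\hat\eta=Zb=\xi+u$, where $\xi=Zb_{\mathcal O}$ and $u=Zb_{\mathcal O^c}$. Define

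$$\hat\Lambda_b(t)=\int_0^t\frac{dF_n(s)}{\mathbb P_nY(s)e^{\hat\eta}},\qquad \hat H=\hat\Lambda_b(X)e^{\hat\eta},\qquad \hat M=\delta-\hat H.$$

Direct calculation gives

$$-\dot\ell(b)=\mathbb P_nZ\hat M,\qquad \mathbb P_n\hat\Lambda_b(X\wedge t)e^{\hat\eta}=F_n(t).\tag{3}$$

We will compare the two quantities

$$\epsilon(b)=\sup_{t\le1}|\hat\Lambda_b(t)-\Lambda_0(t)|,\qquad V(b)=-b'\dot\ell(b)=\mathbb P_n\hat M\hat\eta.$$

Let $\mathcal S$ be the set of $b$ such that $V(b)=\max_\Pi\mathbb P_n(\hat M\,Z\Pi b)$, where $\Pi$ ranges over all signed permutations. Write $\max_\Pi^\circ$ for the maximum over those acting only on $\mathcal O^c$.

**Lemma 1** *If $b$ minimizes $\ell+\mathrm{pen}$ for a proper symmetric convex function $\mathrm{pen}$, then $b\in\mathcal S$ and $V(b)\ge\mathrm{pen}(b)-\mathrm{pen}(0)$. Every $b\in\mathcal S$ satisfies*

$$V(b)\ge\mathbb P_n\hat Mu=\max\nolimits_\Pi^\circ\mathbb P_n(\hat M\,Z\Pi b_{\mathcal O^c})\ge0.\tag{4}$$

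**Proof.**

The KKT conditions say that $-\dot\ell(b)$ is a subgradient of $\mathrm{pen}$ at $b$. Apply the subgradient inequality at $\Pi b$ and at $0$. For (4), changing all signs on $\mathcal O$ gives $\mathbb P_n\hat M\xi\ge0$, and signed permutations of $\mathcal O^c$ give the rest. □

### 2.3 Gaussian inequalities

Let $|x|_{(k)}$ be the sum of the $k$ largest absolute entries of $x$. Put $m_k=E|G|_{(k)}$ for $G\sim N(0,I_{p-q})$. Standard estimates for normal order statistics give $m_k\asymp k\sqrt{\log(ep/k)}$, and $m_k\sim k\sqrt{2\log(p/k)}$ as $p/k\to\infty$.

For $\theta\in\mathbb R^p$, let $y_1\ge\dots\ge y_{p-q}$ be the absolute entries of $\theta_{\mathcal O^c}$. Put $d_k=y_k-y_{k+1}$, with $y_{p-q+1}=0$. By the rearrangement inequality, for $x$ indexed by $\mathcal O^c$,

$$\max\nolimits_\Pi^\circ x'\Pi\theta_{\mathcal O^c}=\sum_kd_k|x|_{(k)}.\tag{5}$$

Define

$$w(\theta)=n^{-1/2}\sum_kd_km_k,\qquad \bar w(\theta)=w(\theta)+\sqrt q\,\lambda\|\theta\|_2.$$

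Thus $w$ measures how much noise the null coefficients can fit, and $w(\theta)\le C\lambda\|\theta\|_1$. The use of a sorted $\ell_1$ norm with concentration about the median follows Bellec, Lecué and Tsybakov (2018).

**Lemma 2** *Each statement below holds with probability tending to one, simultaneously for all $\theta$.*

*(a) For every nonempty set $A$ of $sn$ subjects,*
$$\|1_AZ\theta\|_n\le C\{\|\theta\|_2\sqrt{s\log(e/s)}+\bar w(\theta)\}.$$

*(b) Fix $\tau>0$ and a bounded function $f(\omega,y)$, uniformly Lipschitz in $y$. If $\bar w(\theta)\le\tau$, then $|(\mathbb P_n-E)f(\omega,Z\theta)|\le C\tau$.*

*(c) For a constant $\tau_0>0$, if $\bar w(\theta)\le\tau_0\|\theta\|_2$, then*
$$\mathbb P_n[Y(1)\min(e^\eta,1)1\{Z\theta\ge\|\theta\|_2\}]\ge c.$$

*(d) Take at most $n^3$ vectors $a\in\mathbb R^n$ determined by $\omega_1,\dots,\omega_n$. For all of them,*
$$|\mathbb P_n(aZ\theta)-\gamma^{-2}\theta'\beta^o\,\mathbb P_na\eta|\le\|a\|_n\{(1+o(1))w(\theta)+C\sqrt q\lambda\|\theta\|_2\}.$$

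*(e) Fix $f(\omega,y)$ whose Lipschitz constant in $y$ is regular. For all $a=f(\omega,Zh)$ with $h$ supported on $\mathcal O$ and $\|h\|_2\le n$, the quantity $|\mathbb P_n(aZ\theta_{\mathcal O^c})|$ is at most the right side in (d) plus $\{w(\theta)+\|\theta\|_2\}/n$.*

**Proof.**

Let $G\sim N(0,I_p)$ and $\tau_n=(\log p)^{-1/4}$. The function $|\cdot|_{(k)}$ is $\sqrt k$-Lipschitz, so

$$\mathrm P\{|G_{\mathcal O^c}|_{(k)}>(1+\tau_n)m_k\text{ for some }k\}\le\sum_ke^{-c\tau_n^2k\log(ep/k)}\to0.$$

By (5), the 1-Lipschitz function $\sup_{\|\theta\|_2\le1}\{G'\theta-(1+\tau_n)\sqrt n\,w(\theta)\}$ has median at most $2\sqrt q$. Hence, with probability at least $1-e^{-t^2/2}$,

$$|G'\theta|\le(1+\tau_n)\sqrt n\,w(\theta)+(2\sqrt q+t)\|\theta\|_2\quad\text{for all }\theta.\tag{6}$$

For (a), apply (6) to $G=\sum_ia_iZ_i$, with $a$ in $1/2$-nets of the unit spheres on $k$ coordinates. There are at most $(5en/k)^k$ such vectors. Take $t^2=Ck\log(en/k)$ and sum over $k$.

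For (b), symmetrization and contraction (Ledoux and Talagrand, 1991) bound the expected supremum by

$$Cn^{-1/2}\Big\{1+E\sup_{\bar w(\theta)\le\tau}G'\theta\Big\}\le C\tau+o(1).$$

Then use the bounded differences inequality.

For (c), apply (b) to unit vectors and $f=Y(1)\min(e^\eta,1)\min\{(y-1)_+,1\}$. Its expectation is a positive continuous function of $\theta'\beta^o\in[-\gamma,\gamma]$.

For (d), condition on the $\omega_i$. The components of the $Z_i$ orthogonal to $\beta^o$ remain standard Gaussian. Apply (6) to the component of $\theta$ orthogonal to $\beta^o$, with $t=C\sqrt{\log p}$.

For (e), condition also on the covariates in $\mathcal O$. Apply (6) with $t=C\sqrt{q\log p}$ over an $n^{-4}$-net of the $h$'s, of size at most $(3n^5)^q$. With probability tending to one, rounding $h$ changes each entry of $a$ by at most $n^{-2}$. Part (a) bounds the resulting error. □

The next lemma gives a matching lower bound, uniformly over residual vectors.

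**Lemma 3** *Fix $c_0>0$. With probability tending to one, the following holds uniformly over $\theta$, $z\in[n^{-1/2},1]$, and $x\in\mathbb R^n$ with $\|x\|_n\ge c_0$ and $\mathbb P_n\min\{(x-M)^2,1\}\le z$:*

$$\max\nolimits_\Pi^\circ\mathbb P_n(x\,Z\Pi\theta_{\mathcal O^c})\ge\|x\|_n\{(1-o(1))w(\theta)-o(1)\sqrt z\,\|\theta\|_2\},\tag{7}$$

$$\max\nolimits_\Pi\mathbb P_n(x\,Z\Pi\theta)\ge c\lambda\|x\|_n\|\theta_{\mathcal O}\|_1.\tag{8}$$

**Proof.**

It suffices to treat the $O(\log n)$ dyadic values of $z$. Condition on the $\omega_i$, with $\|M\|_n\le C$. The matrix $W$ of covariates in $\mathcal O^c$ remains standard Gaussian.

Let $U$ be the set of admissible $x/\|x\|_2$. Each admissible $x$ is the sum of $M$, a vector with $\|\cdot\|_n\le\sqrt z$, and a vector with at most $nz$ nonzero entries and $\|\cdot\|_n\le C\|x\|_n$. So $E\sup_{x\in U}G'x\le C\sqrt{nz\log n}$ for $G\sim N(0,I_n)$.

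The min–max inequality of Gordon (1985), applied to $U$ and the signed indicators of $k$-element sets, states that

$$E\inf_{x\in U}|W'x|_{(k)}\ge m_k-\sqrt k\,E\sup_{x\in U}G'x.$$

Put $K=\lceil nz\log n\rceil$. By (iii), $\log(p/K)\asymp\log p$, so the subtracted term is $o(m_k)$ uniformly for $k\ge K$. The infimum is $\sqrt k$-Lipschitz in $W$, and $K\ge\sqrt n$. Concentration and a union bound over $k$ and $z$ give

$$\inf_{x\in U}|W'x|_{(k)}\ge(1-o(1))m_k,\qquad k\ge K.$$

For $k<K$, use $|W'x|_{(k)}\ge(k/K)|W'x|_{(K)}$. Put $k_0=\lfloor nz/\log^2p\rfloor$. Since $m_k/k\sim m_K/K$ for $k_0<k\le K$, the last display extends to all $k>k_0$. The remaining levels satisfy

$$\sum_{k\le k_0}d_km_k\le C\|\theta\|_2\sqrt{k_0\log p}=o(\sqrt{nz})\|\theta\|_2.$$

Now (5) gives (7).

Taking $z=1$, we also have $|W'x|_{(k)}\ge ck\sqrt{\log p}$ for $x\in U$ and $k\le q$. Match the entries of $\theta_{\mathcal O}$ with the largest entries of $W'x$, and choose all signs so that each product is nonnegative. This gives (8). □

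We will use only countably many events from these lemmas, together with laws of large numbers for $\omega$. We also use the standard $O_P(n^{-1/2})$ bounds for $\mathbb P_nM\eta$ and, uniformly in $t$, for $(\mathbb P_n-E)N(t)$ and $(\mathbb P_n-E)Y(t)\eta^ke^\eta$. These terms are $o_P(\Delta)$ by (1).

If a conclusion below failed, we could choose data sets and vectors $b$ violating it along a subsequence, with each of these events eventually holding. It therefore suffices to argue along such a deterministic sequence, passing to further subsequences when convenient.

## 3 Consistency of $\hat\Lambda$ Implies Consistency of $\hat\beta$

We first exclude badly overfitted solutions whose errors happen to cancel. The equation for $\hat\eta$ in the next lemma is the proximal equation familiar from high-dimensional M-estimation (El Karoui et al., 2013).

**Lemma 4** *Let $(\eta,\xi)$ be centered Gaussian, with $\xi$ conditionally independent of $(X,\delta)$ given $\eta$. For $\kappa\ge0$, let $\hat\eta$ solve*
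$$\hat\eta=\xi+\kappa\{\delta-\Lambda_0(X)e^{\hat\eta}\}.$$
*If $E[\Lambda_0(X\wedge t)e^{\hat\eta}]=EN(t)$ for all $t\le1$, then $\kappa=0$ and $\xi=\eta$ almost surely.*

**Proof.**

Since $EN(t)=E[\Lambda_0(X\wedge t)e^\eta]$, the hypothesis gives $E[Y(t)(e^{\hat\eta}-e^\eta)]=0$. Put $U=e^\eta$ and $Q=e^{\xi+\kappa}$. There is no censoring before $t_0$, so differentiation in $l=\Lambda_0(t)$ gives

$$E[Ue^{-lU}(Q_l-U)]=0\quad\text{for small }l>0,$$

where $Q_l=Qe^{-\kappa lQ_l}$. The solution of this last equation satisfies, uniformly in $Q$,

$$Q_l=Q-\kappa lQ^2+\tfrac32\kappa^2l^2Q^3+O(l^3Q^4).$$

Put $x=\exp\{\mathrm{Cov}(\eta,\xi)-\gamma^2\}$ and $y=\exp\{\mathrm{Var}(\xi)-\gamma^2\}$. Then $E[U^jQ^k]/E[U^{j+k}]=e^{k\kappa}x^{jk}y^{k^2/2}$. The coefficients of $1$, $l$ and $l^2$ give, in turn,

$$\kappa+\log x+\tfrac12\log y=0,\qquad x+\kappa y=1,\qquad x^2+2\kappa x^2y+3\kappa^2y^3=1.$$

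Suppose $\kappa>0$. The last two equations give $0<x<1$, $y=(1+2x)/3$ and $\kappa=3(1-x)/(1+2x)$. The left side of the first equation is then a function of $x$ that vanishes at $1$ and has derivative

$$\frac{1-4x+6x^2}{x(1+2x)^2}>0.$$

It is negative on $(0,1)$, a contradiction. So $\kappa=0$ and $x=y=1$, which means $E(\xi-\eta)^2=0$. □

**Theorem 1** *Assume (i)–(iii), and let $\epsilon_n\to0$. Then $\|b-\beta^o\|_2+w(b)\to0$ in probability, uniformly over $b\in\mathcal S$ with $\epsilon(b)\le\epsilon_n$.*

**Proof.**

Write $w=w(b)$. We first show that $w$ and $\|b\|_2$ are bounded.

By (3), $\hat\Lambda_b(t)\mathbb P_nY(t)e^{\hat\eta}\le F_n(t)$. Also $EN(t)\le\Lambda_0(t)Ee^\eta$. Hence $\mathbb P_nY(t)e^{\hat\eta}\le C$ eventually, for each fixed $t>0$. Comparing (3) at $1/2$ and at $1$ gives

$$-\mathbb P_n1\{X>\tfrac12\}\hat M=\hat\Lambda_b(\tfrac12)\,\mathbb P_n1\{X>\tfrac12\}e^{\hat\eta}\ge\frac{\hat\Lambda_b(\frac12)}{\hat\Lambda_b(1)}\{F_n(1)-F_n(\tfrac12)\}.$$

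So $\|\hat M\|_n\ge c_0$ for a constant $c_0>0$. By (4) and (7) with $z=1$,

$$V(b)\ge\mathbb P_n\hat Mu\ge\|\hat M\|_n\{w-o(w+\|b\|_2)\}.\tag{9}$$

For an upper bound, use $ye^y\ge-1$, split the failures at time $t$, and apply Lemma 2(a):

$$V(b)+\mathbb P_n\hat H\hat\eta_+\le C+\mathbb P_n\delta\hat\eta\le C+C\sqrt{F_n(t)}\,(w+\|b\|_2).\tag{10}$$

By Lemma 2(c), either $\|b\|_2\le Cw$ or $ce^{\|b\|_2}\le\mathbb P_nY(1)e^{\hat\eta}\le C$. Thus $\|b\|_2\le C(1+w)$. Taking $t$ small in (10) and comparing with (9) shows that $w$ is bounded. So are $\|b\|_2$, $\|u\|_n$, $V(b)$ and $\mathbb P_n\hat H\hat\eta_+$. The last bound makes $\hat H$ uniformly integrable under $\mathbb P_n$.

Pass to a subsequence on which $w\to w_\infty$, the numbers $\|b\|_2$, $\|b_{\mathcal O}\|_2$ and $b'\beta^o$ converge, and the empirical law of $(\omega,\xi,u)$ converges weakly. We use the same letters for the limiting variables. By Lemma 2(b), $(\omega,\xi)$ has the form required in Lemma 4. By (3) and uniform integrability,

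$$E[\Lambda_0(X\wedge t)e^{\xi+u}]=EN(t).$$

If $w_\infty=0$, Lemma 2(b) applies to $b$ itself. Lemma 4, with $\kappa=0$ and $\xi+u$ in place of $\xi$, then gives $\|b-\beta^o\|_2\to0$.

Suppose instead that $w_\infty>0$. By (9), $\|\hat M\|_n$ is bounded. Write

$$\hat Mu=\delta u+\hat H\xi-\hat H\hat\eta.$$

The first two terms are uniformly integrable, because $u$ and $\hat H$ are bounded in $L^2$ and $\xi^2$ is uniformly integrable by Lemma 2(a). The third is bounded above. Fatou's lemma and (9) therefore give

$$E[\hat Mu]\ge w_\infty(E\hat M^2)^{1/2}.$$

Let $\bar u=E[u\mid\omega,\xi]$. Lemma 2(e), for a countable dense family of bounded Lipschitz functions, gives $E\bar u^2\le w_\infty^2$. Given $(\omega,\xi)$, the variable $\hat M=\delta-\Lambda_0(X)e^{\xi+u}$ is strictly decreasing in $u$. Hence

$$E[\hat Mu]\le E[\hat M\bar u]\le w_\infty(E\hat M^2)^{1/2}.$$

Both inequalities must be equalities. Since $\hat M<0$ when $\delta=0$, we have $E\hat M^2>0$, and so $u=\bar u=\kappa\hat M$ with $\kappa>0$. This contradicts Lemma 4. □

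## 4 Lower Bound for the Error of $\hat\Lambda$

Take a sequence $b\in\mathcal S$ with $\epsilon=\epsilon(b)\to0$. Put $\theta=b-\beta^o$, $v=Z\theta$ and $B=\hat\Lambda_b-\Lambda_0$. We describe the fit by its shrinkage, its estimation error and its overfitting:

$$\sigma=-\theta'\beta^o,\qquad r=\|\theta\|_2,\qquad \kappa=w(b)/\sqrt\mu.$$

Let $\zeta=\epsilon+|\sigma|+r^2+\kappa+\Delta$. Theorem 1 gives $\zeta\to0$. By (1), $\sqrt q\lambda r=o(\zeta)$, so $\bar w(\theta)\le C\zeta$. By Lemma 2(a), $\|v\|_n$ and $\|u\|_n$ tend to zero. Our aim is to prove $\zeta\le C\epsilon$.

### 4.1 Taylor expansion

A few of the $v_i$ may be large, so we use the truncated powers $\psi(v)=\min(v^2,|v|)$ and $\chi(v)=\min(|v|^3,|v|)$.

**Lemma 5** *For each regular $a$,*
$$|\mathbb P_nav|\le C\zeta,\qquad \mathbb P_na\psi(v)=r^2Ea+o(\zeta),\qquad \mathbb P_n|a|\chi(v)=o(\zeta).$$

**Proof.**

The first claim follows from Lemma 2(d). By Lemma 2(a), the $k$th largest $|v_i|$ is at most

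$$C\max\{r\sqrt{\log(en/k)},\ \bar w(\theta)\sqrt{n/k}\}.$$

Hence $|v|\le\max(x,y)$ for nonnegative vectors with $\mathbb P_nx^j\le C_jr^j$ for every $j$, and $\mathbb P_ny^{3/2}\le C\bar w(\theta)^{3/2}$. We have $\psi(v)\le x^2+y^{5/4}$ and $\chi(v)\le x^3+y^{5/4}$. Hölder's inequality gives the third claim. It also gives the bound, valid for any $\theta$,

$$\mathbb P_n|a|\psi(Z\theta)\le C\{\|\theta\|_2^2+\bar w(\theta)^{5/4}\}.\tag{11}$$

If $r^2=o(\zeta)$, this proves the second claim. Otherwise we may assume $r^2\asymp\zeta$, so that $\bar w(\theta/r)\to0$. Fix $R>1$ and let $a_R$ be $a$ clipped to $[-R,R]$. We have $|a-a_R|\le a^2/R$ and

$$\psi(v)1\{v^2>Rr^2\}\le x^4/(Rr^2)+y^{5/4}.$$

So replacing $a\psi(v)$ by $a_R\min(v^2,Rr^2)$ changes its average by $O(\zeta/R)+o(\zeta)$. Apply Lemma 2(b) to $\theta/r$ and let $R\to\infty$. Finally, $E[a(Z\theta)^2]=r^2Ea+O(\sigma^2)$. □

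Fix $T\ge1$ and let $J=\{v>1,\ \hat\eta>T\}$. For $\Phi(y)=e^y$ or $ye^y$, there is a regular $a_T$ such that

$$\big|\Phi(\hat\eta)1_{J^c}-\Phi(\eta)-\dot\Phi(\eta)v-\tfrac12\ddot\Phi(\eta)\psi(v)\big|\le a_T\chi(v).$$

For $|v|\le1$ this is Taylor's theorem. For $|v|>1$, each term is bounded by a regular function times $|v|$.

Insert this expansion into (3) and into $V(b)$. In the terms containing $v$, replacing $\hat\Lambda_b$ by $\Lambda_0$ costs $o(\epsilon)$. In the terms $\mathbb P_nB(X\wedge t)\Phi(\eta)$, replacing $\mathbb P_n$ by $E$ costs $o(\Delta)$, because $B(X\wedge t)=\int_0^tY\,dB$ and $B$ has bounded variation. Here $E$ treats $B$ as fixed. With

$$f_t=\Lambda_0(X\wedge t)e^\eta,\qquad f_*=M\eta,\qquad D_nf=\mathbb P_n\{v\,\partial f+\tfrac12\psi(v)\,\partial^2f\},$$

we obtain, uniformly in $t$,

$$\int_0^ts_0\,dB+D_nf_t=O(\mathbb P_n\hat H1_J)+o(\zeta),\tag{12}$$

$$V(b)+\mathbb P_n\hat H\hat\eta1_J=D_nf_*-E[B(X)\eta e^\eta]+o(\zeta).\tag{13}$$

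By Lemma 5, the right side of (13) is eventually at most $C\zeta$, with $C$ independent of $T$. Both terms on its left are nonnegative. So $V(b)\le C\zeta$ and $\mathbb P_n\hat H1_J\le C\zeta/T$. Since $T$ is arbitrary, the left side of (12) is $o(\zeta)$.

### 4.2 Direction of overfitting

We now show that, to first order, the null covariates fit the martingale residual $M$ and no other function of $\omega$.

**Lemma 6** *We have $V(b)\ge c\kappa-o(\zeta)$. For each regular $a$,*
$$\mathbb P_nav=E[a(\kappa M-\sigma\eta/\gamma^2)]+o(\zeta).$$

**Proof.**

The variable $\min\{(\hat M-M)^2,1\}$ is bounded by a regular function times $\epsilon^2+\psi(v)$. So (7) applies with $z=C\zeta$ and gives

$$V(b)\ge\mathbb P_n\hat Mu\ge\|\hat M\|_n\{\kappa\sqrt\mu-o(\zeta)\}.\tag{14}$$

Since $V(b)\ge0$ and $\|\hat M\|_n\ge c_0$, the first claim follows.

Write $v=v_{\mathcal O}+u$, where $v_{\mathcal O}=Z\theta_{\mathcal O}$. Lemma 2(d) gives

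$$\mathbb P_nav_{\mathcal O}=-\sigma E[a\eta]/\gamma^2+o(\zeta),\qquad|\mathbb P_nau|\le\kappa(\mu Ea^2)^{1/2}+o(\zeta).\tag{15}$$

This finishes the proof if $\kappa=o(\zeta)$, so assume $\kappa\asymp\zeta$. Then (14) and $V(b)\le C\zeta$ show that $\|\hat M\|_n$ is bounded. Also $\hat M-M\to0$ in empirical measure, so $\liminf\|\hat M\|_n\ge\sqrt\mu$. Thus $\mathbb P_n\hat Mu\ge\kappa\mu-o(\zeta)$.

Next we replace $\hat M$ by $M$. Let $s$ be the fraction of subjects with $|v_{\mathcal O}|>1$, and let $x=\|v_{\mathcal O}1\{|v_{\mathcal O}|>1\}\|_n$. If $s>0$, Lemma 2(a) gives

$$\sqrt s\le x\le Cr\sqrt{s\log(e/s)}+o(\zeta).$$

Either the first term on the right is at most $x/2$, or $s\le e^{1-c/r^2}$ and that term is $o(r^2)$. In every case $x=o(\zeta)$.

Let $\bar v$ be $v_{\mathcal O}$ clipped to $[-1,1]$, and put $\bar M=\delta-\hat\Lambda_b(X)e^{\eta+\bar v}$. Monotonicity gives $(\bar M-\hat M)(v-\bar v)\ge0$. Since $u=(v-\bar v)-(v_{\mathcal O}-\bar v)$,

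$$\mathbb P_n(\bar M-\hat M)u\ge-\|\bar M-\hat M\|_n\,x=-o(\zeta).$$

Moreover,

$$M-\bar M=\Lambda_0(X)e^\eta(e^{\bar v}-1)+B(X)e^{\eta+\bar v}.$$

The first term has $\|\cdot\|_n\to0$, so its product with $u$ has average $o(\zeta)$ by Lemma 2(e). The second contributes $O(\epsilon\|u\|_n)=o(\zeta)$. Therefore $\mathbb P_nMu\ge\kappa\mu-o(\zeta)$, and (15) gives the reverse inequality.

If $E[aM]=0$, apply (15) to $M\pm\tau a$ for rational $\tau>0$. This gives

$$\tau|\mathbb P_nau|\le\kappa\{(\mu^2+\tau^2\mu Ea^2)^{1/2}-\mu\}+o(\zeta)\le C\tau^2\zeta+o(\zeta).$$

Hence $\mathbb P_nau=o(\zeta)$. A general $a$ is the sum of such a function and a multiple of $M$. □

### 4.3 Conclusion

Put $\alpha_1=\kappa-\sigma$ and $\alpha_2=r^2/2-\sigma$. For $f=f_t$ or $f_*$, Lemmas 5 and 6 and identity (2) give

$$\begin{aligned}D_nf&=E[(\kappa M-\sigma\eta/\gamma^2)\partial f+\tfrac12r^2\partial^2f]+o(\zeta)\\&=\alpha_1E[M\partial f]+\alpha_2E[\partial^2f]+o(\zeta).\end{aligned}\tag{16}$$

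This holds uniformly in $t$. Indeed, apply (11), and apply Lemma 2(d) to the at most $n+1$ vectors $Y(s)e^\eta$. They give $|D_nf_t-D_nf_s|\le C\zeta|\Lambda_0(t)-\Lambda_0(s)|$, so rational $t$ suffice.

The martingale property gives $E[MY(s)e^\eta]=-\Lambda_0(s)E[Y(s)e^{2\eta}]$. Since $1/s_0$ is bounded and monotone, integration by parts inverts (12) with a uniform error $o(\zeta)$:

$$\hat\Lambda_b(t)-\Lambda_0(t)=\alpha_1\int_0^t\frac{\Lambda_0(s)E[Y(s)e^{2\eta}]}{s_0(s)}\,d\Lambda_0(s)-\alpha_2\Lambda_0(t)+o(\zeta).\tag{17}$$

**Theorem 2** *Assume (i)–(iii). There is $c>0$ such that, for any $\epsilon_n\to0$, with probability tending to one every $b\in\mathcal S$ with $\epsilon(b)\le\epsilon_n$ satisfies*
$$\epsilon(b)\ge c\{\Delta+V(b)+\|b-\beta^o\|_2^2\}.$$
*Consequently,*
$$\mathrm P\Big\{\inf_{b\in\mathcal S}\ \sup_{t\le1}|\hat\Lambda_b(t)-\Lambda_0(t)|\ge c\|\beta^o\|_1\sqrt{\log p/n}\Big\}\to1.$$

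**Proof.**

The two functions in (17) are linearly independent, because the first is positive for $t>0$ and is $O(\Lambda_0(t)^2)$ near zero. Hence

$$|\alpha_1|+|\alpha_2|\le C\epsilon+o(\zeta).$$

By (13) and (16), $V(b)\le C\epsilon+o(\zeta)$. Lemma 6 gives the same bound for $\kappa$. It then holds for $|\sigma|=|\kappa-\alpha_1|$ and for $r^2=2(\alpha_2+\sigma)$. Finally, (8) gives

$$V(b)\ge c\lambda\|b_{\mathcal O}\|_1\ge c(\Delta-\sqrt q\lambda r)=c\Delta-o(\zeta).$$

Adding these bounds yields $\zeta+V(b)\le C\epsilon+o(\zeta)$, which proves the first claim. For the second, take $\epsilon_n=\Delta$ and $c\le1$. □

**Corollary 1** ***(Survival probabilities under GLCP)*** *Assume (i)–(iii). With probability tending to one, every GLCP estimator $b$, for every symmetric convex $g$ and all $\lambda_1,\lambda_2\ge0$, satisfies*
$$\sup_{t\le1}|e^{-\hat\Lambda_b(t)}-S(t|0)|\ge c\Delta.$$

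**Proof.**

Use Lemma 1, Theorem 2, and $|e^{-x}-e^{-y}|\ge c\min(|x-y|,1)$ for $x\ge0$ and $0\le y\le\Lambda_0(1)$. □

**Remark 1** *By (17), the three effects cancel to first order when $\kappa=\sigma=r^2/2$. By (13) and (16), the same relation forces $V(b)=o(\zeta)$. A symmetric convex penalty cannot reach this point, because its KKT conditions give $V(b)\ge c(\kappa+\Delta)-o(\zeta)$.*

## 5 Attainability and Rescaling

Let $\hat\beta$ be any Lasso solution with $\lambda_1=A\lambda$, where $A$ is a sufficiently large constant. Constants may now depend on $A$. Define

$$\Gamma(t)=\int_0^t\frac{s_1}{s_0}\,d\Lambda_0,\qquad\mathcal I=\int_0^1\Big(s_2-\frac{s_1^2}{s_0}\Big)d\Lambda_0>0.$$

### 5.1 Upper bound for the Lasso

**Theorem 3** *Assume (i)–(iii). Uniformly in $t\le1$,*
$$\hat\Lambda_{\hat\beta}(t)-\Lambda_0(t)=\lambda_1\|\beta^o\|_1\,\Gamma(t)/\mathcal I+o_P(\Delta).$$

**Proof.**

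Keep the notation of Section 4, with $b=\hat\beta$. We start with the usual cone argument, as in Huang et al. (2013).

At $\beta^o$, the fitted residuals depend only on the $\omega_i$ and have $\|\cdot\|_n\le C$ with probability tending to one. The component of $\dot\ell(\beta^o)$ along $\beta^o$ is a one-dimensional Cox score, of order $O_P(n^{-1/2})$. The rest is conditionally Gaussian, with coordinate variances at most $C/n$. So $\|\dot\ell(\beta^o)\|_\infty\le\lambda_1/2$ with probability tending to one, and then

$$0\le Q(\theta):=\ell(\beta^o+\theta)-\ell(\beta^o)-\theta'\dot\ell(\beta^o)\le\tfrac12\lambda_1(3\|\theta_{\mathcal O}\|_1-\|\theta_{\mathcal O^c}\|_1).$$

Thus $\|\theta\|_1\le4\sqrt q\,r$ and $\bar w(\theta)=o(r)$.

Let $E_t$ denote averaging with weights proportional to $Y_i(t)e^{\eta_i}$, and put $K_t=\log E_te^{v-E_tv}\ge0$. Then $Q(\theta)=\int K_t\,dF_n(t)$. By Lemma 2(c), both $\{v\ge r\}$ and $\{v\le-r\}$ have weight at least $c$. On one of them $|v-E_tv|\ge r$, so $K_t\ge cr^2$ for $r\le1$. By convexity, $Q(\theta)\ge c\min(r^2,r)$ for all $r$. It follows that

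$$r^2+\lambda\|\theta\|_1+w(\theta)+Q(\theta)\le Cq\lambda^2=o(\Delta).\tag{18}$$

Now $d\hat\Lambda_b=e^{-E_tv-K_t}d\hat\Lambda_{\beta^o}$, and $d\hat\Lambda_{\beta^o}\le C\,dF_n$. Since $\sup_t|E_tv|\le C\|v\|_n\to0$ and $Q(\theta)\to0$, we have $\epsilon(b)\to0$. So Section 4 applies, with $\kappa+r^2=o(\zeta)$.

We check that the term involving $J$ in (13) is negligible. The KKT conditions give $|\mathbb P_n\hat Mv|\le\lambda_1\|\theta\|_1=o(\zeta)$, and Lemma 6 gives $\mathbb P_nMv=o(\zeta)$. Subtracting, and using $\mathbb P_nB(X)e^\eta v=o(\epsilon)$, we get

$$\mathbb P_n\hat\Lambda_b(X)e^\eta(e^v-1)v=o(\zeta).$$

Every summand is nonnegative, so $\mathbb P_n\hat Hv1_J=o(\zeta)$. On $J$, the cases $\eta\le v$ and $\eta>v$ give $\hat H\hat\eta\le2\hat Hv+Ce^{3|\eta|}\chi(v)$. Hence $\mathbb P_n\hat H\hat\eta1_J=o(\zeta)$.

Equations (12), (13) and the first line of (16) now give

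$$B(t)=\sigma\gamma^{-2}\Gamma(t)+o(\zeta),\qquad V(b)=\sigma\gamma^{-2}\mathcal I+o(\zeta).$$

For the Lasso, $V(b)=\lambda_1\|b\|_1=\lambda_1\|\beta^o\|_1+o(\Delta)$. So $\zeta=O(\Delta)$, and the result follows. □

### 5.2 Normality after rescaling

The obstacle in Remark 1 is that $V(b)$ is positive. Minimizing $\ell$ along the line through $\hat\beta$ makes it zero. Rescaling is an old idea, used in the elastic net of Zou and Hastie (2005) and in the calibration of survival models (van Houwelingen, 2000).

**Theorem 4** *Assume (i)–(iii) and $q\log p=o(n^{1/2})$. With probability tending to one, $\ell$ has a minimizer $\tilde\beta$ on $\{\alpha\hat\beta:\alpha\in\mathbb R\}$. The process $n^{1/2}(\hat\Lambda_{\tilde\beta}-\Lambda_0)$ converges weakly on $[0,1]$ to a centered Gaussian process with covariance*
$$\int_0^{s\wedge t}\frac{d\Lambda_0}{s_0}+\frac{\Gamma(s)\Gamma(t)}{\mathcal I}.$$

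**Proof.**

By (18), $\hat\beta$ is a positive multiple of $\beta^o+h$, where $h'\beta^o=0$ and

$$\|h\|_2^2+\bar w(h)\le Cq\lambda^2=o(n^{-1/2}).$$

Lemma 2(a), for single subjects, gives $\max_i|Z_i'h|\to0$. Let $\Phi(y)=y^ke^{\alpha y}$, with $k\in\{0,1\}$ and $\alpha\in[0,2]$. Uniformly in $\alpha$ and $t$,

$$\mathbb P_nY(t)\{\Phi(\eta+Zh)-\Phi(\eta)\}=o(n^{-1/2}),\qquad\mathbb P_n\delta Zh=o(n^{-1/2}).$$

For the linear terms, apply Lemma 2(d) on a grid of mesh $1/n$ in $\alpha$. Rounding costs $O(1/n)$. The quadratic remainder is bounded by (11).

Thus the one-covariate Cox fits based on $\eta+Zh$ and on $\eta$ have scores and Breslow estimators that differ by $o_P(n^{-1/2})$, uniformly in $\alpha$. The second fit is a correctly specified model with a fixed law. By Andersen and Gill (1982, Sections 3 and 4), its score has a root at $1+O_P(n^{-1/2})$, its information near $1$ is bounded away from zero, and its Breslow process has the stated limit.

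Both scores are monotone, so the first also has a root, within $o_P(n^{-1/2})$ of the second's. The Breslow estimator of the second fit has derivative $O_P(1)$ in $\alpha$. The two fitted processes therefore have the same limit. □

## 6 Discussion

Theorems 2 and 3 determine the best rate separately for each $\beta^o$ satisfying (i)–(iii). Compared with the Lasso at the usual tuning, an added symmetric convex term or a tuning chosen by an oracle can gain at most a constant factor. For $q$ coefficients of equal size, the rate is $\sqrt{q\log p/n}$ throughout the range $q\log p=o(n)$.

By Lemma 1 and Theorem 2, the error of a consistent plug-in estimator is also at least a constant times the fitted penalty $\mathrm{pen}(b)-\mathrm{pen}(0)$. This quantity can be computed from the data.

On this design, Theorem 4 gives the kind of limit sought in Yu (2010). It needs $q\log p=o(n^{1/2})$ in place of $q^{5/2}\log p=o(n^{1/2})$, and it needs no condition on the smallest nonzero coefficient. The limit is the one obtained when the direction of $\beta^o$ is known.

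Symmetry cannot simply be dropped from Theorem 2. The constraint $b_{\mathcal O^c}=0$ is a convex penalty, and it gives the root-$n$ rate for fixed $q$. In particular, the theorem says nothing about the adaptive Lasso. Our proofs also use Gaussian covariates, whereas Yu (2010) assumes bounded ones. We do not treat correlated designs or $p=O(n)$.
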